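# Can Kernel Autoencoders Exploit Sparsity? A Sharp Trade-off between Code Dimension and Decoder Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a Kernel Autoencoder (KAE) can compress random binary vectors of length $d$ with $k$ ones. A 2-layer ReLU autoencoder with small weights needs a code of dimension $O(k\log(d/k))$. A KAE with a radial decoder kernel obeys a different law, whatever its encoder. For each fixed integer $D$, and each budget on the squared decoder norm between $Cdk^{D}$ and $dk^{D+1-\delta}$, the smallest useful code dimension is of order $k(d/k)^{1/D}$. When $d$ is a power of $k$, matching the ReLU code dimension costs a norm $\exp(\Theta(\log^2 d))$. With Gaussian layers of polynomial norm, it takes $\Theta(\log\log d)$ decoding layers. The lower bounds assume nothing about the distribution of the codes, and explicit constructions match them.

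## 1 INTRODUCTION

An autoencoder is useful when it turns structure in the data into a short code. Sparsity is the simplest structure that linear methods miss. Vectors with $k$ nonzero entries out of $d$ span the whole space, yet they can be stably recovered from $O(k\log(d/k))$ measurements (Donoho, 2006).

Laforgue, Clémençon and d'Alché-Buc (2019) introduced the Kernel Autoencoder (KAE), whose encoder and decoder belong to vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs). Their generalization bound grows with the code dimension $p$ and the decoder norm $t$. It compares the learned pair with the best pair in the class, whose error is left unevaluated. They also found that Gaussian KAEs reconstruct molecular fingerprints better than neural autoencoders do. Fingerprints are long binary vectors, and are typically sparse. This raises the question studied here: *which values of $p$ and $t$ allow a KAE to reconstruct sparse binary vectors?*

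The answer is a staircase. Each additional factor $k$ in $t^2$ buys one polynomial degree, and degree $D$ allows compression to dimension
$$p_D:=kD\,(d/k)^{1/D}.$$
Between two steps, a larger norm improves the code dimension by a constant factor at most. No encoder, however deep or discontinuous, changes this. A deep decoder does, and we determine the order of the depth it needs.

Lower bounds for kernel methods usually concern a given input distribution. This is the case for the staircase of Ghorbani et al. (2021) on the sphere, and for the separation of Koehler and Risteski (2018) in a sparse regression model. Such results do not apply to a decoder, whose input distribution is designed by the encoder. On sparse data, Kögler et al. (2024) show that a linear decoder trained on one-bit codes ignores sparsity. Garg et al. (2026) nearly determine the dimension needed by linear encoders and readouts under a coordinatewise error. Basu Roy Chowdhury and Weiner (2026) consider tied linear maps followed by a power activation.

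The closest argument comes from data structures. Storing a $k$-set so that membership is decided exactly by $D$ bit probes takes $\Omega(p_D)$ bits (Buhrman et al., 2002). Radhakrishnan et al. (2002) prove this by counting the dimension spanned by products of query polynomials, a device also found in Shoup and Smolensky (1996). We borrow this count. Our decoders, however, are inexact and have infinite degree, and the error made by truncating them can be much larger than the signal. The main work is to overcome this, and to find the exchange rate between norm and degree.

Section 2 sets up the problem. Section 3 states the results, and Section 4 gives the constructions. Section 5 concludes. The lower bounds are proved in the Appendix.

## 2 THE KERNEL AUTOENCODER ON SPARSE DATA

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$.

### 2.1 Background on Radial vv-RKHSs

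Let $\kappa_\beta(y,y')=e^{-\beta\|y-y'\|^2/2}$. We call *radial* any kernel $\kappa=\int\kappa_\beta\,\nu(d\beta)$, where $\nu$ is a probability measure on $(0,\infty)$. This covers the Gaussian, Laplace, Matérn and rational quadratic kernels, with any bandwidth.

We write $\|\cdot\|_\kappa$ and $\|\cdot\|_\beta$ for the vv-RKHS norms of the operator-valued kernels $\kappa I$ and $\kappa_\beta I$. Replacing $I$ by an operator $0\preceq A\preceq I$ only shrinks the balls, so our lower bounds cover that case too.

Three standard facts are used. First, $\|g(y)\|\le\|g\|_\kappa$. Second, if $g=\int g_\beta\,d\nu$, then $\|g\|_\kappa^2\le\int\|g_\beta\|_\beta^2\,d\nu$. Third, for any center $o$, the Gaussian space consists of the functions
$$g(y)=e^{-\beta\|y-o\|^2/2}\,h\big(\sqrt\beta\,(y-o)\big),\qquad h(w)=\sum_\alpha h_\alpha w^\alpha,\qquad \|g\|_\beta^2=\sum_\alpha\alpha!\,\|h_\alpha\|^2<\infty, \tag{1}$$
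where $\alpha$ ranges over multi-indices (Steinwart et al., 2006).

### 2.2 The 2-layer KAE

Let $\mathcal S$ be the set of vectors in $\{0,1\}^d$ with exactly $k$ ones, and let $X$ be uniform on $\mathcal S$. Define
$$\epsilon(f,g)=\frac1k\,\mathbb E\|X-g\circ f(X)\|^2,\qquad \epsilon^*(p,t)=\inf\big\{\epsilon(f,g):\ f:\mathcal S\to\mathbb R^p,\ \|g\|_\kappa\le t\big\}.$$
The zero decoder has error $1$. The encoder $f$ is unrestricted.

### 2.3 The Multi-layer KAE

We define $\epsilon_L^*(p,t)$ in the same way, for decoders $g_L\circ\dots\circ g_1$ in which each $g_l$ has norm at most $t$ for the Gaussian kernel $\kappa_1I$. The hidden dimensions are arbitrary. Another bandwidth can be absorbed by rescaling the preceding layer.

## 3 THEORETICAL ANALYSIS

### 3.1 Code Dimension against Decoder Norm

The main result says that, below the staircase, a KAE is barely better than the zero decoder.

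**Theorem 1.** *Let $\delta,\eta\in(0,1)$. There is $c=c(\delta,\eta)>0$ such that, for every radial kernel, whenever $\log d\le k^c$ and $D$ is an integer with $1\le D\le c\log(d/k)$,*
$$p\le c\,p_D\quad\text{and}\quad t^2\le d\,k^{(1-\delta)(D+1)}\qquad\Longrightarrow\qquad\epsilon^*(p,t)\ge1-\eta .$$

The proof expands the decoder around a complex Gaussian perturbation of the code. Noise of variance about $1/k$ reveals little about the input, and makes each further Taylor degree cost a factor $k$. We then pass to products of order $k$ output coordinates. In that space, the Taylor polynomial can be projected out without losing the signal. What remains is too small to carry the signal, by subharmonicity. Details are in Appendices A.1 to A.4.

**Theorem 2.** *For every radial kernel there is $C_\kappa$ such that, for all $\eta\in(0,1)$ and integers $D\ge1$,*
$$p\ge3p_D/\eta\quad\text{and}\quad t^2\ge d\,(C_\kappa kD)^D\qquad\Longrightarrow\qquad\epsilon^*(p,t)\le\eta .$$
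*If $3/\eta$ is replaced by a constant depending on $\kappa$, $D$ and $\eta$, the encoder can be taken linear.*

Fix $D$, and let $d/k$ be large with $\log d\le k^c$. The two theorems show that the smallest code dimension achieving any fixed error in $(0,1)$ is
$$\Theta\big(k(d/k)^{1/D}\big)\qquad\text{throughout the range}\qquad C\,dk^D\le t^2\le dk^{D+1-\delta}.$$
In this range, a nonlinear encoder gains at most a constant factor over a linear one.

**Corollary 3.** *Fix a radial kernel and $a>1$. Let $k\to\infty$ with $d=k^{a+o(1)}$.*

*(i) Let $p=k^{b+o(1)}$ and $t^2=dk^{\tau+o(1)}$, where $1<b<a$ and $\frac{a-1}{b-1}$ is not an integer. Then*
$$\epsilon^*(p,t)\to1\ \text{ if }\ \tau<\Big\lceil\frac{a-1}{b-1}\Big\rceil,\qquad\epsilon^*(p,t)\to0\ \text{ if }\ \tau>\Big\lceil\frac{a-1}{b-1}\Big\rceil .$$

*(ii) Let $\eta\in(0,1)$ and $p=\lceil C_0k\log(d/k)\rceil$, with $C_0\ge10/\eta$ fixed. The smallest $t$ for which $\epsilon^*(p,t)\le\eta$ is $\exp(\Theta(\log^2d))$.*

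*Proof.* For (i), note that $p_D=k^{1+(a-1)/D+o(1)}$. Apply Theorem 2 with $D=\lceil\frac{a-1}{b-1}\rceil$, and Theorem 1 with one degree less.

For (ii), apply Theorem 2 with $D=\lceil\log(d/k)\rceil$. Then apply Theorem 1, with $(1-\eta)/2$ in place of $\eta$, to $D=\lfloor c'\log(d/k)\rfloor$. Here $p_D\ge c'e^{1/c'}k\log(d/k)$, which exceeds $p/c$ for small $c'$. ∎

Section 4.1 shows that a ReLU autoencoder reaches the code dimension in (ii) with squared parameter norm $O(d\log d)$.

### 3.2 The Effect of Depth

**Theorem 4.** *Let $K\ge1$, $\eta\in(0,1)$ and $B=\lceil8(K+2)\rceil$. There is $c=c(K,\eta)>0$ such that, whenever $d^2\le t\le k^K$:*

*(i) if $B^L\le c\log(d/k)$ and $p\le c\,p_{B^L}$, then $\epsilon_L^*(p,t)\ge1-\eta$;*

*(ii) if $d\ge1/c$, $2^L\le2\log d$ and $p\ge4p_{2^L}/\eta$, then $\epsilon_L^*(p,t)\le\eta$.*

Each layer of polynomial norm thus multiplies the available degree by a constant. When $d=k^a$, a depth $\Theta(\log\log d)$ is necessary and sufficient to reach $p=O(k\log(d/k))$.

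### 3.3 Consequences for the Penalized KAE and the K²AE

The training criterion of Laforgue et al. (2019) adds $\mu\|g\|_\kappa^2$ to the unnormalized empirical error. Comparing with $g=0$ shows that an optimal decoder has $\|g\|_\kappa^2\le k/\mu$. Hence, if $d=k^a$, $p=k^{1+o(1)}$ and $1/\mu$ is polynomial in $d$, the test error $\epsilon$ tends to $1$ whatever the sample size.

Their K²AE reconstructs a feature vector $\phi(x)$ in place of $x$. On $\mathcal S$, the Tanimoto kernel is
$$\frac{\langle x,x'\rangle}{2k-\langle x,x'\rangle}=\sum_{n\ge1}\Big(\frac{\langle x,x'\rangle}{2k}\Big)^n .$$
A linear contraction therefore sends the unit vector $\phi(x)$ to $x/\sqrt{2k}$. Under the hypotheses of Theorem 1, with $2kt^2$ in place of $t^2$, the mean squared error in feature space is at least $(1-\eta)/2$.

## 4 THE MATCHING CONSTRUCTIONS

All the constructions implement the filter of Bloom (1970). Draw independent uniform maps $\pi_1,\dots,\pi_D:[d]\to[q]$. Let $H\in\{0,1\}^{Dq\times d}$ have its ones at the entries $((l,\pi_l(j)),j)$. Put
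$$\mathsf b=\min(\mathbf 1,Hx),\qquad\hat x_j=\prod_{l=1}^D\mathsf b_{l,\pi_l(j)} .$$
If $x_j=1$, then $\hat x_j=1$. Otherwise $\hat x_j=1$ with probability at most $(k/q)^D$. With $q=\lceil k(d/\eta k)^{1/D}\rceil$, some draw thus satisfies $\mathbb E\|X-\hat X\|^2\le\eta k$. Moreover, $Dq\le2p_D/\eta$.

### 4.1 The ReLU Autoencoder

One has $\hat x=\mathrm{ReLU}\big(\mathbf 1-H^\top\mathrm{ReLU}(\mathbf 1-Hx)\big)$ and $\|H\|_F^2=dD$. Taking $D=\lceil\log(d/k)\rceil$ gives the claim made after Corollary 3.

### 4.2 The 2-layer KAE (Theorem 2)

Encode $x$ by the unit vector $y=\big(\mathsf b,\sqrt{kD-\|\mathsf b\|^2}\big)/\sqrt{kD}$, padded with zeros. Choose $J=[\beta_-,\beta_+]\subset(0,\infty)$ with $\nu(J)\ge1/2$, and set
$$g_j(y)=\omega(y)\,(kD)^{D/2}\prod_{l=1}^Dy_{l,\pi_l(j)},\qquad\omega(y)=\frac1{\nu(J)}\int_Je^{\beta(1-\|y\|^2)/2}\,\nu(d\beta).$$
Then $g(y)=\hat x$, and Section 2.1 gives $\|g\|_\kappa^2\le2e^{\beta_+}d\,(kD/\beta_-)^D$.

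For a linear encoder, keep this $g$ and take $y=Hx/\sqrt{kD}$. Let $\ell=k/q\le1$ and $\tilde x_j=\prod_l(Hx)_{l,\pi_l(j)}$, so that $g(y)=\omega(y)\tilde x$. The factors of $\tilde x_j$ are independent, and each is $x_j$ plus a binomial variable of mean at most $\ell$. Therefore
$$\mathbb E\tilde x_j^2\le(2\ell)^D\ \text{ if }x_j=0,\qquad\mathbb E(\tilde x_j-1)^2\le\mathbb E\tilde x_j^2-1\le(1+4\ell)^D-1\ \text{ if }x_j=1 .$$
Also $\|y\|\ge1$ and $\mathbb E\|y\|^2\le1+\ell$, so $0\le\omega\le1$ and $\mathbb E(1-\omega)^2\le\beta_+\ell/2$. The expected error is at most
$$2\big[(d/k)(2\ell)^D+(1+4\ell)^D-1+\beta_+\ell/2\big].$$
This is below $\eta$ once $q$ is a large multiple of $k(d/k)^{1/D}$. ∎

### 4.3 The Multi-layer KAE (Theorem 4(ii))

Let $D=2^L$, and compute each $\hat x_j$ by a binary tree of products. Represent the vector $\mathsf b\in\{0,1\}^n$ of bits at a given level by the unit vector $y=(\mathsf b,\mathbf 1-\mathsf b)/\sqrt n$. The code then has dimension $2Dq$, and $n\le4d\log d/\eta$ at every level.

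Each bit of the next level is a monomial $n\,y_uy_v$ with $u\ne v$. Multiplying by $e^{(1-\|y\|^2)/2}$ changes nothing on the unit sphere. By (1), an inner layer has squared norm $e(2n^2+1)$, and the last has squared norm $edn^2$. Both are at most $d^4$ for large $d$. ∎

## 5 CONCLUSION

On sparse binary data, the compression achieved by a radial KAE is governed by its decoder. The norm buys polynomial degree in integer steps, and depth multiplies that degree. The results concern uniformly random supports in high dimension, so they do not conflict with the experiments of Laforgue et al. (2019) on real metabolites. We have not determined the shape of the transition within a factor $k^{o(1)}$ of each step, nor the best base $B$ in Theorem 4.

## A TECHNICAL PROOFS

Let $\xi,\xi'$ be independent standard complex Gaussian vectors, with density $\pi^{-p}e^{-\|z\|^2}$ on $\mathbb C^p$. For an entire vector-valued function with expansion $h(w+v)=\sum_\alpha h_\alpha v^\alpha$, put
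$$M_\sigma(h,w):=\mathbb E\|h(w+\sigma\xi)\|^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}\|h_\alpha\|^2 .$$
This quantity increases with $\sigma$, and likewise with the variance of each coordinate separately. By Cauchy–Schwarz,
$$\|h(w+v)\|^2\le e^{\|v\|^2/\sigma^2}M_\sigma(h,w).\tag{2}$$
The likelihood ratio of $w+\sigma\xi$ with respect to $\sigma\xi$ has second moment $e^{2\|w\|^2/\sigma^2}$. Hence, for every measurable $\psi\ge0$,
$$\mathbb E\,\psi(w+\sigma\xi)\le e^{\|w\|^2/\sigma^2}\big(\mathbb E\,\psi(\sigma\xi)^2\big)^{1/2}.\tag{3}$$
Gaussian shifts play a related role in the covering estimates of Latała (2006).

### A.1 Reduction to Entire Functions

The first lemma combines Maurey's sampling argument with a Vitali covering. It does not depend on the input or output dimension.

**Lemma 5.** *Let $Y$ be finitely supported in $\mathbb R^p$, and let $\|g\|_\kappa\le t$ with $t\ge2$. Put $N=\lceil t^2\rceil$ and $R=8\log N$. The support of $Y$ splits into at most $e^R$ cells, each with a center $o$, a scale $\lambda>0$ and an entire function $h$, such that the following holds. With $h$ and $w=\lambda(y-o)$ taken from the cell of $y$, and $W$ the value of $w$ at $Y$,*
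$$\|w\|\le R,\qquad M_1(h,w)\le15Rt^2,\qquad\mathbb E\|g(Y)-h(W)\|^2\le25 .$$
*If $\kappa=\kappa_1$, one may take $\lambda\le\sqrt R$.*

*Proof.* **Finitely many bandwidths.** By orthogonal projection, assume $g=\sum_j\kappa(\cdot,y_j)\varphi_j$, where the $y_j$ are the support points. The functions $g_\beta=\sum_j\kappa_\beta(\cdot,y_j)\varphi_j$ satisfy $\int g_\beta\,d\nu=g$ and $\int\|g_\beta\|_\beta^2\,d\nu\le t^2$.

Draw $\beta_1,\dots,\beta_N$ independently from $\nu$, and write $g_i=g_{\beta_i}$. The two quantities
$$\mathbb E_Y\Big\|g(Y)-\frac1N\sum_ig_i(Y)\Big\|^2\qquad\text{and}\qquad\frac1{Nt^2}\sum_i\|g_i\|_{\beta_i}^2$$
have mean at most $1$. Fix a draw for which both are at most $2$.

**Centers.** Let $\rho(y)$ be the least radius such that the closed ball around $y$ has probability at least $1/N$. Scan the support by increasing $\rho$, keeping each ball that is disjoint from those already kept. At most $N$ balls are kept. Each $y$ can be assigned a kept center $o$ with $r:=\|y-o\|\le2\rho(y)$.

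Call $i$ *active* at $y$ if $\beta_ir^2\le R$. If $i$ is inactive, then
$$\mathbb E\,\kappa_{\beta_i}(y,Y)\le1/N+e^{-\beta_i\rho(y)^2/2}\le2/N .$$
By Schur's test, the integral operator of $\kappa_{\beta_i}$ on the points where $i$ is inactive has norm at most $2/N$. Equivalently, the restriction map from the RKHS to $L^2$ of these points has squared norm at most $2/N$, so
$$\mathbb E\big[\|g_i(Y)\|^2\,\mathbf 1\{i\text{ inactive}\}\big]\le\tfrac2N\|g_i\|_{\beta_i}^2 .$$
By convexity, dropping all inactive terms changes $\frac1N\sum_ig_i(Y)$ by at most $2$ in $L^2$.

**Cells.** For active $i$, let $a_i$ be $\beta_ir^2$ rounded up to a multiple of $1/N$. For inactive $i$, let $a_i=\infty$. The cells are the level sets of $(o,a_1,\dots,a_N)$. Each $a_i$ is a nondecreasing function of $r$ with at most $NR+2$ jumps. So there are at most $N(1+N(NR+2))\le N^8=e^R$ cells.

In a given cell, let $h_i$ represent $g_i$ around $o$ as in (1). Put
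$$\lambda^2=R\max_{i\text{ active}}\beta_i,\qquad h(w)=\frac1N\sum_{i\text{ active}}e^{-a_i/2}\,h_i\big(\sqrt{\beta_i}\,w/\lambda\big).$$
If no index is active, take $h=0$ and $\lambda$ small. In both cases $\|w\|\le R$. Rounding changes the sum of the active terms by at most $\sqrt2\,t/(2N)\le1$. The total $L^2$ error is thus at most $\sqrt2+2+1\le5$.

**Local norm.** Let $i$ be active and $u=\sqrt{\beta_i}(y-o)$, so that $\|u\|^2\le\min(R,a_i)$. To bound $M_{1/\sqrt R}(h_i,u)$, rotate $u$ onto the first axis and raise the variance of the other coordinates to $1$. In the first coordinate, the density relative to the standard one is
$$R\exp\big(|z|^2-R\,\big|z-\|u\|\big|^2\big)\le R\exp\Big(\frac{R\|u\|^2}{R-1}\Big).$$
Hence $e^{-a_i}M_{1/\sqrt R}(h_i,u)\le e^2R\,\|g_i\|_{\beta_i}^2$. Since $\sqrt{\beta_i}/\lambda\le1/\sqrt R$, convexity gives $M_1(h,w)\le2e^2Rt^2\le15Rt^2$. ∎

### A.2 Taylor Expansion at a Noisy Point

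**Lemma 6.** *Let $M_1(h,w)\le T$ and $0<\sigma\le1/6$. Let $P_Z$ be the Taylor polynomial of degree $D$ of $h$ at $Z=w+\sigma\xi$. Then*
$$\mathbb E\,M_\sigma(h-P_Z,w)\le2T(3\sigma)^{2(D+1)} .$$

*Proof.* Put $Z'=w+\sigma\xi'$ and $\varphi(\zeta)=h(Z+\zeta(Z'-Z))=\sum_n\varphi_n\zeta^n$. Then $h(Z')-P_Z(Z')=\sum_{n>D}\varphi_n$.

For $|\zeta|=\rho:=1/(3\sigma)\ge2$, the argument of $h$ is a complex Gaussian centered at $w$, with variance $\sigma^2(|1-\zeta|^2+|\zeta|^2)\le1$. So $\mathbb E\|\varphi(\zeta)\|^2\le T$. Averaging over the circle gives $\sum_n\rho^{2n}\,\mathbb E\|\varphi_n\|^2\le T$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_{n>D}\varphi_n\Big\|^2\le T\sum_{n>D}\rho^{-2n}\le2T\rho^{-2(D+1)}.\qquad∎$$

### A.3 Products of Coordinates

Put $\theta=\eta/16$ and $m=\lceil2\theta k\rceil$. We work in the commutative algebra generated by $e_1,\dots,e_d$ with the relations $e_j^2=0$. The monomials $e_S=\prod_{j\in S}e_j$ are declared orthonormal. Identify $v\in\mathbb C^d$ with $\sum_jv_je_j$, write $v_S=\prod_{j\in S}v_j$, and set
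$$\Lambda(v)=\frac{v^m}{m!}=\sum_{|S|=m}v_S\,e_S .$$
The element $u^rv^{m-r}/(r!(m-r)!)$ has coordinates $\sum_{I\subset S,\,|I|=r}u_Iv_{S\setminus I}$. Cauchy–Schwarz and the bound $\sum_{|I|=r}|u_I|^2\le\|u\|^{2r}/r!$ give
$$\Big\|\frac{u^rv^{m-r}}{r!\,(m-r)!}\Big\|\le\binom mr\frac{\|u\|^r\|v\|^{m-r}}{\sqrt{m!}} .\tag{4}$$
Say that $v$ is *close* to $x\in\mathcal S$ if $\|x-v\|^2\le(1-\eta/4)k$.

**Lemma 7.** *Suppose $v_x$ is close to $x$ for all $x$ in a subset of $\mathcal S$ of density at least $2^{-k}$. Then there is a family $\mathcal A$ of at least $4^{-k}\binom dm$ sets of size $m$ such that each $S\in\mathcal A$ admits such an $x$ with*
$$|\Lambda(v_x)_S|\ge\theta^m,\qquad\|\Lambda(v_x)\|\le e^{2k}.\tag{5}$$

*Proof.* Since $\|v_x\|\le2\sqrt k$, we have $\|\Lambda(v_x)\|^2\le(4k)^m/m!\le e^{4k}$.

Each index in the support of $x$ with $|v_{x,j}|<\theta$ contributes at least $1-2\theta$ to $\|x-v_x\|^2\le(1-4\theta)k$. So at least $m$ indices of the support satisfy $|v_{x,j}|\ge\theta$. Choose $m$ of them as $S$. A given $S$ arises from at most $\binom{d-m}{k-m}$ inputs, and
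$$\binom dk\Big/\binom{d-m}{k-m}=\binom dm\Big/\binom km\ge2^{-k}\binom dm.\qquad∎$$

**Lemma 8.** *Let $\gamma\in(0,1]$, $C_1>0$ and $s=\lceil\gamma m\rceil$. Let $c$ be small enough in terms of $\gamma,\eta,C_1$, and assume $1\le D\le c\log(d/k)$ and $p\le c\,p_D$. For every polynomial map $P:\mathbb C^p\to\mathbb C^d$ of degree at most $D$, the space*
$$V(P)=\operatorname{span}\{P(w)^s\,e_I:\ w\in\mathbb C^p,\ |I|=m-s\}$$
*has dimension at most $e^{-C_1k}\binom dm$.*

*Proof.* The polynomial $w\mapsto P(w)^s$ has at most $\binom{p+sD}{sD}\le\big(e(1+\frac p{sD})\big)^{sD}$ coefficients. Since $(d/k)^{1/D}\ge1/c$,
$$e\Big(1+\frac p{sD}\Big)\le c'(d/k)^{1/D},\qquad c'=ec\Big(1+\frac1{2\gamma\theta}\Big).$$
Also $\binom d{m-s}\le(2k/d)^s\binom dm$. For $c'\le1/2$, it follows that $\dim V(P)\le(2c')^s\binom dm$. Since $s\ge2\gamma\theta k$, a small $c$ gives the claim. ∎

### A.4 Proof of Theorem 1

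We may take $t^2=dk^{(1-\delta)(D+1)}$. Suppose that $\epsilon(f,g)<1-\eta$ with $\|g\|_\kappa\le t$. The constants in $O(\cdot)$ depend only on $\delta$ and $\eta$, and $c$ is chosen last.

The hypotheses give $1/c\le\log d\le k^c$. So $k$ is large, and the number $R$ of Lemma 5 satisfies $R=O(\log^2d)$ and $R\le k^{3c}$. Put $T=15Rt^2$.

**Selecting one entire function.** Apply Lemma 5 to $Y=f(X)$. Then $\mathbb E\|X-h(W)\|^2\le(1-\eta/2)k$. By Markov's inequality, $h(W)$ is close to $X$ with probability at least $\eta/4$. One cell accounts for probability at least $\eta e^{-R}/4\ge2^{-k}$.

Lemma 7 now provides a single entire $h$, a family $\mathcal A$, and points $(w_S)_{S\in\mathcal A}$ such that $\|w_S\|\le R$, $M_1(h,w_S)\le T$, and $h(w_S)$ satisfies (5).

**Noisy codes do not identify $S$.** Draw $S$ uniformly from $\mathcal A$, and put
$$\sigma=R/\sqrt k\le1/6,\qquad Z=w_S+\sigma\xi,\qquad Z'=w_S+\sigma\xi' .$$
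Let $q_S(z,z')\ge0$ be measurable, with $\sum_Sq_S\le1$. Apply (3) in $\mathbb C^{2p}$, and then Jensen's inequality to the average over $S$. This gives
$$\mathbb E\sqrt{q_S(Z,Z')}\le e^{2k}|\mathcal A|^{-1/2}\le e^{3k}\binom dm^{-1/2}.\tag{6}$$

**Projecting out the Taylor polynomial.** Take $\gamma=\delta/4$, so that $s\le\delta m/2$. Let $P_z$ be the Taylor polynomial of degree $D$ of $h$ at $z$, and let $\Pi_z$ be the orthogonal projection onto $V(P_z)$. This projection is measurable in $z$, because $V(P_z)$ is spanned by finitely many vectors depending continuously on $z$.

Since $\sum_S\|\Pi_ze_S\|^2=\dim V(P_z)$, Lemma 8 and (6) give $\mathbb E\|\Pi_Ze_S\|\le e^{3k-C_1k/2}$. For $C_1$ large in terms of $\eta$, the event
$$G=\big\{\|\Pi_Ze_S\|\le\tfrac12\theta^me^{-2k}\big\}$$
has probability at least $1/2$. It depends only on $(S,\xi)$. Define the entire function
$$F_z(w)=(I-\Pi_z)\,\Lambda(h(w)).$$
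On $G$, (5) yields $|F_Z(w_S)_S|\ge\theta^m/2$.

**The projected vector is short.** Write $u=P_Z(Z')$ and $v=h(Z')-u$. In the binomial expansion of $\Lambda(u+v)$, every term $u^rv^{m-r}$ with $r\ge s$ lies in $V(P_Z)$. Bounding the other terms by (4),
$$\|F_Z(Z')\|\le\frac{2^m}{\sqrt{m!}}\,(\|u\|+\|v\|)^s\,\|v\|^{m-s}.$$
Lemma 6 gives $\mathbb E\|v\|^2\le2T(9\sigma^2)^{D+1}\le T$. As $\mathbb E\|h(Z')\|^2\le T$, we also have $\mathbb E(\|u\|+\|v\|)^2\le9T$. Conditioning on $G$ at most doubles these moments. By Jensen's inequality,
$$\mathbb E\big[\log\|F_Z(Z')\|^2\,\big|\,G\big]\le m\log T+(m-s)(D+1)\log(9\sigma^2)-\log m!+O(k).\tag{7}$$
The same moment bounds show that the positive part of this logarithm is integrable.

**Its coordinate $S$ stays large.** Given $S$, $Z$ and $\xi'$, the function $\zeta\mapsto\log|F_Z(w_S+\zeta\sigma\xi')_S|$ is subharmonic. Its mean on the unit circle is therefore at least its value at $0$. The law of $\xi'$ is invariant under multiplication by a phase, so
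$$\mathbb E\big[\log|F_Z(Z')_S|^2\,\big|\,G\big]\ge2\log(\theta^m/2)\ge-O(k).\tag{8}$$

**Final argument.** Apply (6) to $q_S(z,z')=|F_z(z')_S|^2/\|F_z(z')\|^2$, with $0/0=0$. Using Jensen's inequality and $\binom dm\ge d^m/(e^mm!)$, we get
$$\mathbb E\big[\log q_S(Z,Z')\,\big|\,G\big]\le-m\log d+\log m!+O(k).\tag{9}$$
The left side of (8) is the sum of the left sides of (7) and (9). Dividing the resulting inequality by $m$ gives
$$\log\frac Td\ge\Big(1-\frac\delta2\Big)(D+1)\log\frac k{9R^2}-O(1).$$
For small $c$, we have $15R\le k^{4c}$ and $9R^2\le k^{7c}$, and the $O(1)$ term is at most $c\log k$. Therefore
$$(1-\delta)(D+1)+5c\ge(1-\delta/2)(1-7c)(D+1).$$
This is false for $c\le\delta/30$. ∎

### A.5 Proof of Theorem 4(i)

We may take $t=k^K$. Suppose that some pair has error below $1-\eta$. Write $y_0=f(x)$ and $y_l=g_l(y_{l-1})$, so that $\|y_l\|\le t$ for $l\ge1$. Put $\Delta_l=B^{L-l}$. For small $c$, the hypotheses make $k$ large and give $L\le\Delta_0\le\log k$.

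By Markov's inequality, the set $\mathcal S_L=\{x:\|x-y_L\|^2\le(1-\eta/2)k\}$ has density at least $\eta/2$. We construct sets $\mathcal S_L\supset\dots\supset\mathcal S_0$ with $|\mathcal S_{l-1}|\ge e^{-\sqrt k}|\mathcal S_l|$, and complex polynomial maps $\Phi_l$ of degree at most $\Delta_l$, such that for $x\in\mathcal S_l$,
$$\|\Phi_l(y_l)-y_L\|\le3(L-l),\qquad\sup_{\|v\|\le1}\|\Phi_l(y_l+v)\|\le k^{\Delta_l}.\tag{10}$$
Here $v$ is complex. The identity serves as $\Phi_L$, since $\|y_L\|\le2\sqrt k$ on $\mathcal S_L$.

Assume (10) at a level $l\ge1$, and write $\Phi=\Phi_l$ and $\Delta=\Delta_l$. On complex lines through $y_l$, the maximum principle for polynomials and the Schwarz lemma give
$$\|\Phi(y_l+v)\|\le\big(k\max(1,\|v\|)\big)^\Delta,\qquad\|\Phi(y_l+v)-\Phi(y_l)\|\le2k^\Delta\|v\|\ \text{ if }\|v\|\le1.\tag{11}$$

**Composing with one more layer.** Apply Lemma 5 to $10k^\Delta g_l$ and $Y=y_{l-1}$, with $x$ uniform on $\mathcal S_l$. Divide the resulting functions by $10k^\Delta$. Here $R=O(\log^2k)$. A fraction at least $e^{-R}/2$ of $\mathcal S_l$ lies in one cell and satisfies
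$$\|h(w)-y_l\|\le k^{-\Delta},\qquad M_1(h,w)\le15Rt^2,\qquad\|w\|\le R .$$
For these inputs, $\Psi=\Phi\circ h$ satisfies $\|\Psi(w)-\Phi(y_l)\|\le2$.

We next use the following case of the hypercontractive inequality of Janson (1983):
$$\mathbb E\|h(w+\xi/\sqrt\Delta)\|^{2\Delta}\le M_1(h,w)^\Delta .$$
To see it, take independent copies $\xi_1,\dots,\xi_\Delta$ with average $\bar\xi$. By the mean value property, the conditional expectation of $\bigotimes_ih(w+\xi_i)$ given $\bar\xi$ is $h(w+\bar\xi)^{\otimes\Delta}$. Jensen's inequality concludes. Together with (11), this gives
$$M_{1/\sqrt\Delta}(\Psi,w)\le\big(k(1+t+\sqrt{15R}\,t)\big)^{2\Delta}\le T:=k^{2(K+2)\Delta}.$$

**Truncating.** Let $P_z$ be the Taylor polynomial of degree $B\Delta$ of $\Psi$ at $z$, and put $\sigma=k^{-1/8}/(3\sqrt\Delta)$. Apply Lemma 6 after rescaling the variable by $\sqrt\Delta$. For $Z=w+\sigma\xi$, it gives
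$$\mathbb E\,M_\sigma(\Psi-P_Z,w)\le2Tk^{-(B\Delta+1)/4}\le2k^{-1/4}.$$
So $M_\sigma(\Psi-P_Z,w)\le1$ with probability at least $1/2$. By (3), the same event has probability at least $\frac14e^{-2R^2/\sigma^2}$ when $Z=\sigma\xi$, and this law does not depend on $x$.

Since $R^2/\sigma^2=o(\sqrt k)$, a single point $z$ works for a fraction at least $e^{-\sqrt k}$ of $\mathcal S_l$. Call this subset $\mathcal S_{l-1}$, and set $\Phi_{l-1}(y)=P_z(\lambda(y-o))$.

By (2), $\|P_z(w)-\Psi(w)\|\le1$, which gives the first half of (10). Also by (2), $\|P_z\|\le4\sqrt T$ on the ball of radius $\sigma$ around $w$. Since $\lambda/\sigma\le k^{1/4}$, the maximum principle bounds $\Phi_{l-1}$ on the unit ball around $y_{l-1}$ by $4\sqrt T\,k^{B\Delta/4}\le k^{B\Delta}$. This completes the induction.

**Final argument.** The set $\mathcal S_0$ has density at least $\frac\eta2e^{-L\sqrt k}\ge2^{-k}$. On it, $v_x=\Phi_0(f(x))$ is close to $x$, because $3L=o(\sqrt k)$.

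Take $\gamma=1$ and $D=B^L$, and let $\Pi$ be the orthogonal projection onto $V(\Phi_0)$. This space contains every $\Lambda(v_x)$. By Lemma 7, $\|\Pi e_S\|\ge\theta^me^{-2k}$ for all $S\in\mathcal A$. Hence
$$\dim V(\Phi_0)=\sum_S\|\Pi e_S\|^2\ge\theta^{2m}e^{-4k}4^{-k}\binom dm .$$
For $C_1$ large in terms of $\eta$, this contradicts Lemma 8. ∎
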